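# The Cost of Curriculum Extraction Is Quadratic in the Teacher's Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum extraction [GK25] trains a student on a random projection of a teacher's hidden layer. For $k$-sparse parity on $d$ bits, its known sample complexity grows only logarithmically with the teacher's width $m$. That guarantee concerns a teacher whose weight decay erases its random initialization.

We determine what extraction costs when the initialization remains. Our teacher is a wide two-layer ReLU network, trained in the lazy regime by gradient descent on the hinge loss. For $d^k\,\mathrm{polylog}(d)\le m\le d^{3k/2-1}$, we show that $\tilde\Theta(m^2/d^{2k-1})$ projected activations are necessary and sufficient to find the support of the parity. With fewer, the activations are statistically indistinguishable from noise that the student could generate itself. One checkpoint removes this cost, namely the *untrained* one. After subtracting its activations, a single projection and $\mathrm{polylog}(d)$ samples suffice, independently of the width.

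## 1 Introduction

Knowledge distillation [HVD15] lets a small student benefit from the work spent on a large teacher. Yet in experiments, larger teachers often produce worse students [CH19, MFL+20]. One remedy is to distill from intermediate checkpoints, which act as a curriculum [PLM+24].

Gupta and Karmalkar [GK25] showed how to obtain a curriculum without checkpoints, by fitting a random projection of the final teacher's hidden layer. For sparse parity, the correlation between this projection and a coordinate $x_j$ has larger variance when $j$ is in the support. Their student uses this gap to find the support from $O((kd)^2\log(md))$ samples. Taken at face value, this says that the size of the teacher hardly matters.

Their teacher, however, uses weight decay tuned to cancel its initial weights exactly. A wide network trained without it stays near its initialization, so its hidden layer is mostly random even when its predictions are correct. We therefore ask: *how does the cost of extracting a curriculum depend on the width of such a teacher, and is the final checkpoint still enough?*

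**Bandwidth.** A student that sees an $r$-dimensional projection on $n$ inputs receives $nr$ real numbers. We call $nr$ the *bandwidth* and use it to measure cost.

### 1.1 Our Results

**The cost of width.** Our main result gives matching upper and lower bounds. The formal statement, which covers a range of output scales, is in Section 4.2.

**Theorem 1.1 (Main, Informal).** *Fix $k\ge3$. Train a teacher of width $m$ and output scale $1/(\sqrt m\log d)$ on a $k$-sparse parity, where $d^k\,\mathrm{polylog}(d)\le m\le d^{3k/2-1}$. The teacher learns the parity, and the bandwidth necessary and sufficient to recover the support from its projected hidden layer is*
$$\tilde\Theta\big(m^2/d^{2k-1}\big).$$
*Every larger polynomial width requires bandwidth $\tilde\Omega(d^{k-1})$.*

Across this range, the cost rises from about $d$ to about $d^{k-1}$. The latter is the one-shot bound that extraction was designed to beat. All of these teachers have the same accuracy and margin, up to vanishing terms.

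The lower bound holds for students with unlimited computation. The upper bound is efficient, and allows samples to be traded for projections: it is attained with about $d^p$ samples for every integer $p\ge1$ that fits within the budget.

**The value of the untrained checkpoint.** The initial weights are independent of the task, but they change the cost completely.

**Theorem 1.2 (Informal).** *For each of these teachers, one random projection of the difference between the final and initial hidden layers reveals the support from $\mathrm{polylog}(d)$ samples.*

## 2 Related Work

**Knowledge Distillation.** Supervision by hidden layers goes back to FitNets [RBK+15], and random projections have recently been used to make it cheaper [SP26]. The closest work is [GK25], from which we take the scheme, the task and the idea of a variance gap. That paper builds on [BEG+22, PLM+24], whose use of the linear region of the hinge loss we also borrow. We know of no earlier lower bound for extraction from a gradient-trained teacher.

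**Wide Networks.** Wide networks can learn while barely moving [JGH18, COB19]. Corrections to this limit are well studied [DG20, YS20], including corrections of order $1/m$ to the hidden-layer kernel [ZCRP21]. For a fixed dataset, the hidden weights of a wide Bayesian network revert to their prior [HNPS22]. Our obstruction is different. Wherever our bounds match, the hidden layer does determine the support, and we measure how much of it must be observed. The sample sizes $d^p$ are those at which kernel methods learn polynomials of degree $p$ [GMMM21]. Subtracting an earlier model is familiar from task vectors [IRW+23].

## 3 Curriculum Extraction

Let $\sigma(u)=\max(0,u)$ and $b=1/2$. A neuron with weights $w\in\mathbb R^d$ computes
$$h_w(x)=\sigma(u_w(x)),\qquad u_w(x)=w\cdot x/\sqrt d+b .$$

**Definition 3.1 (Extraction with Bandwidth $nr$).** Let the teacher have hidden weights $w_1,\dots,w_m$. Draw $A\in\mathbb R^{r\times m}$ with independent $N(0,1/m)$ entries, and a list $X$ of $n$ independent uniform points of $\{\pm1\}^d$. The student receives $X$ and the values
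$$g_\ell(x)=\sum_{i=1}^m A_{\ell i}h_{w_i}(x),\qquad \ell\in[r],\ x\in X .$$

In [GK25], $r$ is the student's width, and the student takes a gradient step on these values. We allow it to process them in any way.

## 4 Extracting Sparse Parities from Wide Teachers

### 4.1 Preliminaries

Fix $k\ge3$, a margin $\mu\in(0,1)$ and a constant $C_0$. Let $d\to\infty$ and $\Lambda=\log d$. From now on, $\tilde O$ hides powers of $\Lambda$ depending only on $k,\mu,C_0$, and $C$ is a constant much larger than all these powers. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

The target is $\chi_S(x)=\prod_{j\in S}x_j$, where $|S|=k$. Once $S$ is known, $O(k)$ ReLUs of $\sum_{j\in S}x_j$ compute the target exactly. The student's task is therefore to find $S$.

Let $\beta_p$ be the $p$-th derivative of $c\mapsto\mathbb E\,\sigma(Z+c)$ at $c=b$, where $Z\sim N(0,1)$. Then $\beta_1=\Pr[Z+b>0]$. For $p\ge2$, $\beta_p$ is a nonzero multiple of the Hermite polynomial $\mathrm{He}_{p-2}(1/2)$. A monic integer polynomial cannot vanish at $1/2$, so every $\beta_p$ is nonzero.

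**Definition 4.1 (Wide Teacher).** The teacher is $f(x)=\alpha\sum_{i=1}^m a_ih_{w_i}(x)$, with independent uniform signs $a_i$ and independent initial weights $w_i^0\sim\gamma:=N(0,I_d)$. Its hidden layer takes $T\ge1$ steps
$$w_i^{t+1}=w_i^t-\eta\,\nabla_{w_i}\mathbb E_x\max\{0,1-\chi_S(x)f^t(x)\}+\tau z_i^t,\qquad \eta T=\frac{\mu d^k}{k\beta_k^2\alpha^2m}.$$
Here $f^t$ is the network at step $t$, $\sigma'=\mathbf 1_{(0,\infty)}$, and the $z_i^t\sim\gamma$ are independent. Put
$$\rho=\frac{\mu^2d^k}{k^2\beta_k^2\alpha^2m^2}.$$
We assume
$$\alpha\le\frac1{\Lambda\sqrt m},\qquad \rho\le\Lambda^{-C},\qquad 0<\tau\le\frac{\rho}{Td^2},\qquad m,\,T,\,1/\tau\le d^{C_0}.$$

The tiny noise $\tau$ models finite precision. The number $\rho$ is, to leading order, the mean squared movement of an in-support weight. Thus $\rho\le\Lambda^{-C}$ says that training is lazy. The assumptions imply $m\ge d^k$. Any later training of the top layer leaves the hidden layer unchanged.

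Finally, write $h_w(X)\in\mathbb R^n$ for the values of a neuron on $X$, and let
$$K=\mathbb E_{w\sim\gamma}\,h_w(X)h_w(X)^\top .$$
This is the kernel matrix of an untrained network. The student can compute it from $X$ alone.

### 4.2 Theoretical Results

**Theorem 4.2 (Bandwidth of Curriculum Extraction).** *Let $N^*=d/\rho^2$. The following hold for every $S$.*

1. *W.o.p., the trained teacher satisfies $f(x)=\mu\chi_S(x)+o(1)$ on all but a negligible fraction of inputs.*
2. *Let $p\ge1$ be an integer with $\max\{d^p,N^*\}\le m\Lambda^{-2C}$. Take $n=\lceil\Lambda^Cd^p\rceil$ and $r=\lceil\Lambda^CN^*/d^p\rceil$. Then Algorithm 1 outputs $S$ w.o.p., without labels, in time $\mathrm{poly}(n,r)$.*
3. *Suppose $nr\le\Lambda^{-C}\min\{N^*,m^{2/3}\}$. Then $(X,g_1(X),\dots,g_r(X))$ is within total variation distance $o(1)$ of $X$ together with $r$ independent draws from $N(0,K)$.*

For $\alpha=1/(\Lambda\sqrt m)$ we have $N^*=\tilde\Theta(m^2/d^{2k-1})$. This is at most $m^{2/3}$ when $m\le d^{3k/2-3/4}$, and Theorem 1.1 follows.

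Under Item 3, a student without labels finds even one element of a uniformly random $S$ with probability $o(1)$. A student with labels gains nothing from the projection, because it could sample a substitute itself.

**Theorem 4.3 (The Initial Checkpoint Suffices).** *Take $r=1$ and $n=\lceil\Lambda^C\rceil$. Let $g$ and $g^0$ be the projections of the final and initial hidden layers under the same $A$. With probability $1-o(1)$, the $k$ largest values of*
$$\Big|\sum_{x\in X}x_j\,\big(g(x)-g^0(x)\big)\Big|$$
*occur exactly at $j\in S$.*

#### 4.2.1 Proof Overview

Until the margin approaches one, the hinge loss is linear on almost all inputs, so the neurons evolve independently. Each follows approximately the gradient of $a_i\prod_{j\in S}w_j$, for a distance of about $\sqrt\rho$.

The teacher's output multiplies this movement by $a_i$, and the contributions add up. A random projection ignores $a_i$. Averaging over that sign cancels the first-order change in the law of a neuron and leaves a second-order change.

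**Lemma 4.4 (Law of a Trained Neuron, Informal).** *The trained neurons are essentially independent. Their density relative to $\gamma$ is $1+\psi+\tilde O(\rho/\sqrt d)$, where $\psi=\tilde O(\rho)$ depends only on the coordinates in $S$. Each of those coordinates has variance $1+\Theta(\rho)$.*

So the variance gap of [GK25] survives, with relative size $\rho$. Detecting it takes about $\rho^{-2}$ independent measurements. The remaining work is to show that each measurement costs $d$ units of bandwidth.

For the upper bound, about $d^p$ inputs let the student approximate each degree-$p$ multilinear monomial in the weights by a linear combination of activations. About $d^{p-1}$ of these monomials contain a given coordinate, and each supplies one measurement per projection.

For the lower bound, we whiten the activations by $K^{-1/2}$. By the Poincaré inequality, the coordinates in $S$ account for an $O(1/d)$ fraction of their second moment. Training therefore changes their covariance by $\tilde O(\rho\sqrt{n/d})$ in Frobenius norm. The fluctuation from having only $m$ neurons can be much larger than this signal, so we average it out by a second moment argument.

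Subtracting the initial activations exposes the movement itself. Since the movement is concentrated on $S$, this gives Theorem 4.3.

### 4.3 Discussion

Our model differs from that of [GK25] in using Gaussian initialization and projections, a common bias, any number of steps and no weight decay. The lazy regime needs $m\ge d^k$, which is far wider than the teachers in their experiments.

The lower bound covers random inputs, projected activations and hard labels. It does not cover chosen inputs, real-valued logits, or direct access to $A$ or the weights. We use the one-shot figure $d^{k-1}$ only for comparison, since it concerns statistical query learners. When $N^*>m^{2/3}$ our bounds do not match. At the scale of Theorem 1.1, this happens only after the cost has passed $d^{k-1}$.

## A Organization

Appendix B collects estimates for the ReLU and standard inequalities. Appendix C finds the law of the trained hidden layer and proves Item 1 of Theorem 4.2. Appendix D proves Items 2 and 3, and then Theorem 4.3.

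## B Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$. For $c\ge1$, the set
$$\mathcal T_c=\{w:\ \|w\|_\infty\le c\Lambda,\ \big||w|-\sqrt d\big|\le c\Lambda\}$$
contains $w\sim\gamma$ w.o.p.

### B.1 Properties of the ReLU Function

Fix a real even Schwartz function $\theta$ whose Fourier transform satisfies $0\le\hat\theta\le1$ and equals $1$ on $[-1,1]$. Let $\tilde\sigma=\sigma*\Lambda\theta(\Lambda\,\cdot)$. Then $\|\tilde\sigma^{(j)}\|_\infty=O(\Lambda^{j-1})$ for each fixed $j\ge1$.

For $J\subseteq[d]$ of size $1\le p\le C_0$, define
$$\pi_J(w)=\prod_{j\in J}w_j,\qquad U_J(w)=\mathbb E_x\,\chi_J(x)\sigma(u_w(x)),\qquad \tilde U_J(w)=\mathbb E_x\,\chi_J(x)\tilde\sigma(u_w(x)).$$

**Lemma B.1 (Smoothing).** *The quantities $\|\nabla(U_J-\tilde U_J)\|_\gamma$, $\|U_J-\tilde U_J\|_\gamma$ and $|\mathbb E\,\tilde\sigma^{(p)}(Z+b)-\beta_p|$ are negligible.*

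*Proof.* The function $R=\sigma'-\tilde\sigma'$ is bounded and integrable. Its Fourier transform $(1-\hat\theta(t/\Lambda))/(it)$ is bounded by $1$ and vanishes on $[-\Lambda,\Lambda]$. Expanding the square gives
$$\|\nabla(U_J-\tilde U_J)\|_\gamma^2\le\mathbb E_{x,x'}\big|\mathbb E_wR(u_w(x))R(u_w(x'))\big|.$$
Except with probability $2e^{-d/8}$, we have $|x\cdot x'|\le d/2$. In that case Plancherel's identity bounds the inner expectation by $\iint_{|t|,|t'|\ge\Lambda}e^{-(t^2+t'^2)/4}\,dt\,dt'$, which is negligible.

Both $U_J$ and $\tilde U_J$ have mean zero under $\gamma$, so the Poincaré inequality gives the second claim. The third quantity is at most $\int_{|t|\ge\Lambda}|t|^{p-1}e^{-t^2/2}dt$. ∎

**Lemma B.2 (Shape of the Potential).** *Let $V=d^{p/2}\tilde U_J/\beta_p$, $\pi=\pi_J$ and $F=w\cdot\nabla V-\operatorname{tr}\nabla^2V$.*

1. *If $\|w\|_\infty\le4\Lambda$, then $|\nabla V|$ and $\|\nabla^2V\|_F$ are $\tilde O(1)$.*
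2. *On $\mathcal T_3$, each of $|\nabla(V-\pi)|$, $\|\nabla^2(V-\pi)\|_F$, $|F-p\pi|$ and $|\nabla(F-p\pi)|$ is $\tilde O(d^{-1/2})$.*
3. *$\|V-\pi\|_\gamma=\tilde O(d^{-1/2})$.*

*Proof.* Let $y$ have independent coordinates, uniform on $[-1,1]$ inside $J$ and on $\{\pm1\}$ outside. Put $\zeta=\tilde\sigma^{(p)}/\beta_p$ and $u=u_w(y)$. The fundamental theorem of calculus, applied in each coordinate of $J$, gives
$$V=\pi\Psi,\qquad \Psi(w)=\mathbb E_y\,\zeta(u).$$
We have $|y|^2\le d$, and $\mathbb E(e\cdot y)^2\le1$ for unit vectors $e$. Hence, everywhere,
$$|\Psi|=\tilde O(1),\qquad |\nabla\Psi|+|\nabla\operatorname{tr}\nabla^2\Psi|=\tilde O(d^{-1/2}),\qquad \|\nabla^2\Psi\|_{\rm op}=\tilde O(1/d).$$
In particular $\|\nabla^2\Psi\|_F=\tilde O(d^{-1/2})$, and Item 1 follows.

Now let $w\in\mathcal T_3$. The variable $u$ has variance $1+\tilde O(d^{-1/2})$, and its random summands are $\tilde O(d^{-1/2})$. Lindeberg replacement and Lemma B.1 give $\Psi=1+\tilde O(d^{-1/2})$. This proves Item 3, since the complement of $\mathcal T_3$ contributes negligibly.

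Taylor expansion in $y_j$ gives
$$\mathbb E\,y_j\zeta'(u)=\frac{w_j}{\sqrt d}\,\mathbb Ey_j^2\;\mathbb E\zeta''(u)+\tilde O(1/d).$$
Multiplying by $w_j/\sqrt d$ and summing yields $w\cdot\nabla\Psi=\mathbb E\zeta''(u)+\tilde O(d^{-1/2})$. Also $\operatorname{tr}\nabla^2\Psi=\mathbb E\zeta''(u)+\tilde O(1/d)$. So $E:=w\cdot\nabla\Psi-\operatorname{tr}\nabla^2\Psi$ is $\tilde O(d^{-1/2})$. The same bound holds for $\nabla E=\nabla\Psi+(\nabla^2\Psi)w-\nabla\operatorname{tr}\nabla^2\Psi$.

Since $\pi$ is harmonic and homogeneous of degree $p$,
$$F=p\pi\Psi+\pi E-2\nabla\pi\cdot\nabla\Psi .$$
Item 2 now follows from the product rule. ∎

### B.2 Probability Facts

We use the Berry–Esseen theorem and the inequalities of Hoeffding, McDiarmid and Poincaré in their usual forms [BLM13]. We also use the following.

**Fact B.3 (Bessel).** If $\mathbb Evv^\top\preceq I$, then $\|\mathbb Euv^\top\|_F^2\le\mathbb E|u|^2$.

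**Fact B.4 (Matrix Bernstein [Tro12]).** Let $\xi_1,\dots,\xi_m$ be i.i.d. vectors of dimension at most $d^{C_0}$, with $|\xi_i|^2\le M$ and $\mathbb E\xi_i\xi_i^\top\preceq2I$. W.o.p.,
$$\Big\|\frac1m\sum_i\xi_i\xi_i^\top-\mathbb E\xi_1\xi_1^\top\Big\|_{\rm op}=\tilde O\big(\sqrt{M/m}+M/m\big).$$

**Fact B.5 (Gaussian Quadratic Forms).** If $Z_1,\dots,Z_M$ are independent standard normals and $|\lambda_i|\le2/M$, then w.o.p. $\big|\sum_i\lambda_i(Z_i^2-1)\big|=\tilde O(M^{-1/2})$.

**Fact B.6 (see [CMW15]).** For symmetric $\Delta$ with $\|\Delta\|_{\rm op}\le1/2$, let $L_\Delta$ be the density of $N(0,I+\Delta)^{\otimes r}$ relative to $Q=N(0,I)^{\otimes r}$. Then $\mathbb E_QL_\Delta L_{\Delta'}=\det(I-\Delta\Delta')^{-r/2}$.

## C Teacher Training

In this section $U,\tilde U,V,F,\pi$ refer to $J=S$. Put
$$s=\frac{\mu d^{k/2}}{k\beta_k\alpha m},\qquad \lambda=s/T .$$
Then $s^2=\rho$ and $\eta\alpha\nabla\tilde U=\lambda\nabla V$. Inside error terms, $s$ and $\lambda$ stand for their absolute values.

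### C.1 A single neuron

An *ideal neuron* starts from a uniform sign $a$ and $w^0\sim\gamma$, and follows
$$w^{t+1}=w^t+a\lambda\nabla V(w^t)+\tau z^t .$$
Call it *regular* if $w^0\in\mathcal T_1$ and all $|z^t|\le2\sqrt d$. This holds w.o.p. By Lemma B.2, a regular neuron moves a distance $\tilde O(s)=o(1)$, stays in $\mathcal T_2$, and satisfies
$$\Big|w^t-w^0-a\lambda\sum_{t'<t}\nabla\pi(w^{t'})\Big|=\tilde O(s/\sqrt d).\tag{1}$$

Define the polynomial
$$q=k^2\pi^2-\Big(k+\frac{k-1}T\Big)|\nabla\pi|^2+\frac1T\|\nabla^2\pi\|_F^2 .$$
Under $\gamma$, the functions $\pi^2$, $|\nabla\pi|^2$ and $\|\nabla^2\pi\|_F^2$ have means $1$, $k$ and $k(k-1)$. For $j\in S$, their covariances with $w_j^2$ are $2$, $2(k-1)$ and $2(k-1)(k-2)$. Therefore
$$\mathbb E_\gamma q=0,\qquad \mathbb E_\gamma[q\,w_j^2]=2\kappa\,\mathbf 1\{j\in S\},\qquad \kappa:=k-\frac{k-1}T\ge1.\tag{2}$$

**Lemma C.1 (Law of a Trained Neuron).** *The law of $w^T$ is within negligible total variation distance of a law $\nu$ supported on $\mathcal T_2$. On that set, $G=d\nu/d\gamma$ satisfies*
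$$G=1+\psi+\tilde O(\rho/\sqrt d),\qquad \psi=\tfrac\rho2\,q+\tilde O(\rho^{3/2}),$$
*where $\psi$ depends only on $(w_j)_{j\in S}$. Apart from negligible mass, every $w^t$ has density at most $2$ relative to $\gamma$.*

*Proof.* Fix $a$ and noise vectors with $|z^t|\le2\sqrt d$.

**Change of variables.** On the cube $\|w\|_\infty\le4\Lambda$, each step is the identity plus a map whose size and Lipschitz constant are $\tilde O(\lambda)$. By the contraction principle, each $w\in\mathcal T_2$ is the endpoint of exactly one trajectory in this cube. That trajectory stays within $\tilde O(s)$ of $w$. These trajectories include all those starting in $\mathcal T_1$, so they carry all but negligible mass.

Let $G_a$ be the density of their endpoints relative to $\gamma$. Then
$$\log G_a(w)=\tfrac12(|w^T|^2-|w^0|^2)-\sum_{t<T}\log\det(I+a\lambda\nabla^2V(w^t)).$$
Put $H(M)=\operatorname{tr}M-\log\det(I+M)$. Telescoping the first term gives
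$$\log G_a(w)=\sum_{t<T}\Big[a\lambda F+\tfrac{\lambda^2}2|\nabla V|^2+H(a\lambda\nabla^2V)\Big](w^t)+O(T\tau d).\tag{3}$$
The last term is $O(\rho/d)$. For symmetric $M$ with $\|M\|_F\le1/2$, we have $H(M)=\frac12\|M\|_F^2+O(\|M\|_F^3)$ and $\|\nabla H(M)\|_F\le2\|M\|_F$.

**Reduction to the support.** Let $\bar w^t\in\mathbb R^S$ solve $\bar w^{t+1}=\bar w^t+a\lambda\nabla\pi(\bar w^t)$ with $\bar w^T=w|_S$. It exists by the same contraction argument. By Lemma B.2, the error $e=\max_t\big|w^t|_S-\bar w^t\big|$ satisfies $e\le\tilde O(s)e+\tilde O(s/\sqrt d)$. Hence $e=\tilde O(s/\sqrt d)$. The bound on $\nabla(F-k\pi)$ now gives
$$F(w^t)=k\pi(\bar w^t)+(F-k\pi)(w)+\tilde O(s/\sqrt d).$$
In the other two terms of (3), replacing $V$ and $w^t$ by $\pi$ and $\bar w^t$ costs $\tilde O(\lambda^2/\sqrt d)$ per step. Thus
$$\log G_a(w)=\Phi_a+as\,(F-k\pi)(w)+\tilde O(\rho/\sqrt d),$$
where
$$\Phi_a=\sum_{t<T}\Big[a\lambda k\pi+\tfrac{\lambda^2}2|\nabla\pi|^2+H(a\lambda\nabla^2\pi)\Big](\bar w^t)$$
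depends only on $a$ and $w|_S$. Since $\Phi_a=\tilde O(s)$ and $F-k\pi=\tilde O(d^{-1/2})$,
$$G_a=e^{\Phi_a}+as\,(F-k\pi)+\tilde O(\rho/\sqrt d).$$

**Averaging the sign.** The middle term cancels on averaging over $a$. After averaging over the noise and normalizing, we obtain the first formula with $\psi=\frac12(e^{\Phi_+}+e^{\Phi_-})-1$.

Next substitute $\bar w^t=w|_S-a\lambda(T-t)\nabla\pi(w)+\tilde O(\rho)$ into $\Phi_a$. This gives
$$\Phi_a=ask\pi-\frac{\rho k}2\Big(1+\frac1T\Big)|\nabla\pi|^2+\frac\rho{2T}\big(|\nabla\pi|^2+\|\nabla^2\pi\|_F^2\big)+\tilde O(s^3).$$
Expanding the exponentials yields $\psi=\frac\rho2q+\tilde O(s^3)$.

Finally, formula (3) for the first $t$ steps shows that the density at time $t$ is $e^{\tilde O(s)}\le2$. ∎

### C.2 The whole network

**Lemma C.2 (Decoupling).** *The signs and trajectories of the teacher's neurons are within negligible total variation distance of those of $m$ independent ideal neurons. For each fixed $x$ and $t$, w.o.p.,*
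$$f^t(x)=(\mu t/T)\chi_S(x)+o(1),\tag{4}$$
*with bounds uniform in $x$ and $t$.*

*Proof.* We first prove (4) for a ReLU network with ideal neurons. Since $|\nabla V|=O(d^{k/2})$ everywhere, irregular neurons contribute negligibly to the expectations below, by Cauchy–Schwarz.

**The mean.** For $x\in\{\pm1\}^d$ we have $V(x\odot w)=\chi_S(x)V(w)$, where $\odot$ is the coordinatewise product. So the map $(a,w^t)\mapsto(\chi_S(x)a,\,x\odot w^t)$ preserves the law of an ideal neuron. It follows that $\mathbb Ef^t(x)=c_t\chi_S(x)$ exactly, where
$$c_t=\alpha m\,\mathbb E[aU(w^t)]=\alpha m\,\mathbb E\big[a(U(w^t)-U(w^0))\big].$$
The function $U-\tilde U$ is bounded, so Lemmas B.1 and C.1 let us replace $U$ by $\tilde U$ at negligible cost. By (1), a regular neuron has
$$a(V(w^t)-V(w^0))=t\lambda|\nabla\pi(w^0)|^2+o(s).$$
Since $\mathbb E|\nabla\pi|^2=k$, we get $c_t=\alpha m\beta_kd^{-k/2}(kt\lambda+o(s))=\mu t/T+o(1)$.

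**The fluctuation.** A regular neuron has $|h_{w^t}(x)|\le|u_{w^0}(x)|+1$. After discarding irregular neurons, $f^t(x)$ is therefore a sum of $m$ independent $O(\alpha)$-subgaussian terms. As $\alpha^2m\le\Lambda^{-2}$, it deviates from its mean by more than $\Lambda^{-1/4}$ with probability $e^{-\Omega(\Lambda^{3/2})}$. This proves (4) for ideal neurons.

**The coupling.** From a common state, the true and ideal updates are Gaussian with covariance $\tau^2I$. For neuron $i$, their means differ by at most
$$\eta\alpha\Big(|\nabla(U-\tilde U)(w_i^t)|+\Pr_x\big[|f^t(x)|\ge1\big]\Big).$$
Under the ideal process, the expectation of this quantity is negligible. This follows from Lemmas B.1 and C.1 for the first term, and from (4) and $\mu<1$ for the second.

The total variation distance between the two updates is at most the distance between their means divided by $\tau$. The distance between the two path laws is at most the sum of these expected one-step distances. Since $m$, $T$, $\eta\alpha$ and $1/\tau$ are polynomially bounded, the sum is negligible. Hence (4) transfers to the teacher. ∎

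Item 1 of Theorem 4.2 follows from (4) at $t=T$ and Markov's inequality.

## D Student Training

### D.1 Preliminary Setup

Assume $n\le m$. The Hermite expansion of $\sigma$ gives
$$K_{x,x'}=\sum_{j\ge0}\frac{\beta_j^2}{j!}\Big(\frac{x\cdot x'}d\Big)^j,$$
and each term is a positive semidefinite matrix. W.o.p., all pairs of different samples satisfy $|x\cdot x'|\le\Lambda\sqrt d$. For a fixed integer $j>2C_0$, the matrix $((x\cdot x'/d)^j)$ is then $I+o(1)$ in operator norm. Hence $\lambda_{\min}(K)=\Omega(1)$.

Fix such an $X$, and define the whitened activations
$$\xi(w)=K^{-1/2}h_w(X),\qquad \mathbb E_\gamma\,\xi\xi^\top=I .$$
Let $\mathcal T=\{w\in\mathcal T_2:\max_{x\in X}|u_w(x)|\le\Lambda\}$. Its complement has negligible measure, and $|\xi|^2=\tilde O(n)$ on $\mathcal T$. We condition $\nu$ on $\mathcal T$, which preserves the estimates of Lemma C.1.

By Lemma C.2, in Sections D.1–D.3 we may take the final weights $w_i$ to be i.i.d. from $\nu$. Given these weights, the vectors $y_\ell=K^{-1/2}g_\ell(X)$ are i.i.d. $N(0,I+\Delta)$, where
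$$\Delta=\frac1m\sum_i\xi(w_i)\xi(w_i)^\top-I .$$
Write $\bar\Delta=\mathbb E\Delta$.

**Lemma D.1 (Size of the Signal).** *We have $\|\bar\Delta\|_{\rm op}=\tilde O(\rho)$ and $\|\bar\Delta\|_F=\tilde O(\rho\sqrt{n/d})$. W.o.p., $\|\Delta-\bar\Delta\|_{\rm op}=\tilde O(\sqrt{n/m})$.*

*Proof.* Extend $\psi$ by zero outside $[-2\Lambda,2\Lambda]^S$. Since $G$ integrates to one, $\mathbb E_\gamma\psi=\tilde O(\rho/\sqrt d)$. Let $\psi_0=\psi-\mathbb E_\gamma\psi$, so that $\|\psi_0\|_\infty=\tilde O(\rho)$.

The complement of $\mathcal T$ contributes negligibly, because $\mathbb E_\gamma|\xi|^4=O(n^2)$. Lemma C.1 therefore gives
$$\bar\Delta=\mathbb E_\gamma[\psi_0\,\xi\xi^\top]+M,\qquad \|M\|_{\rm op}=\tilde O(\rho/\sqrt d).$$
This proves the first bound, and shows that $\|M\|_F=\tilde O(\rho\sqrt{n/d})$.

Let $\bar\xi$ be the $\gamma$-average of $\xi$ over the coordinates in $S$. It is independent of $\psi_0$, so $\mathbb E_\gamma[\psi_0\bar\xi\bar\xi^\top]=0$. Thus
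$$\mathbb E_\gamma[\psi_0\,\xi\xi^\top]=\mathbb E_\gamma[\psi_0(\xi-\bar\xi)\xi^\top]+\mathbb E_\gamma[\psi_0\,\bar\xi(\xi-\bar\xi)^\top].$$
Both $\xi$ and $\bar\xi$ have second moment at most $I$. By Fact B.3, each term has Frobenius norm at most $\|\psi_0\|_\infty\|\xi-\bar\xi\|_\gamma$. Since $|\partial_jh_w(x)|\le d^{-1/2}$, the Poincaré inequality in the coordinates of $S$ gives
$$\|\xi-\bar\xi\|_\gamma^2\le\sum_{j\in S}\|\partial_j\xi\|_\gamma^2\le\frac{kn}{d\,\lambda_{\min}(K)} .$$
This proves the second bound. The third is Fact B.4. ∎

### D.2 Upper bound on the bandwidth

> **Algorithm 1: Support recovery at degree $p$**
>
> 1. Compute $y_\ell=K^{-1/2}g_\ell(X)$ for $\ell\in[r]$.
> 2. For each $J\subseteq[d]$ of size $p$, compute $c_J=\beta_pd^{-p/2}K^{-1/2}\chi_J(X)$.
> 3. For each $j\in[d]$, let $\Gamma_j$ be the average of $(c_J\cdot y_\ell)^2-|c_J|^2$ over $\ell\in[r]$ and $J\ni j$.
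> 4. Output the $k$ coordinates with the largest $\Gamma_j$.

*Proof of Item 2 of Theorem 4.2.* We show that w.o.p., for every $j$,
$$\Gamma_j=\kappa\rho\,\mathbf 1\{j\in S\}+o(\rho).$$

Gaussian integration by parts gives $\mathbb E_\gamma[\pi_J(w)h_w(x)]=\beta_pd^{-p/2}\chi_J(x)$, so $c_J=\mathbb E_\gamma[\pi_J\xi]$. Hence $\phi_J:=c_J\cdot\xi$ is the orthogonal projection of $\pi_J$ onto the span of the functions $w\mapsto h_w(x)$, $x\in X$.

Put $D=\binom{d-1}{p-1}$ and $B_j=D^{-1}\sum_{J\ni j}c_Jc_J^\top$. The $\pi_J$ are orthonormal, so $0\preceq B_j\preceq I/D$ by Bessel's inequality. Also $B_j$ has rank at most $D$, and
$$\Gamma_j=\frac1r\sum_\ell y_\ell^\top B_jy_\ell-\operatorname{tr}B_j .$$

**Approximating the monomials.** The function $\frac1n\sum_{x\in X}\chi_J(x)h_w(x)$ lies in the span above. It is an average of i.i.d. elements of $L^2(\gamma)$ with bounded norm and mean $U_J$. By McDiarmid's inequality, it is w.o.p. within $O(\Lambda/\sqrt n)$ of $U_J$. Rescaling by $d^{p/2}/\beta_p$ and using Lemmas B.1 and B.2, we obtain, for all $J$,
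$$\|\pi_J-\phi_J\|_\gamma\le\epsilon:=\tilde O(d^{-1/2}+\Lambda^{-C/2}).$$

**The mean.** We have $\mathbb E_\gamma|\phi_J^2-\pi_J^2|\le2\epsilon$, and $|G-1|=\tilde O(\rho)$ on $\mathcal T$. So Lemma C.1 gives
$$c_J^\top\bar\Delta c_J=\mathbb E_\nu\phi_J^2-\mathbb E_\gamma\phi_J^2=\tfrac\rho2\,\mathbb E_\gamma[q\,\pi_J^2]+\tilde O\big(\rho(\epsilon+\sqrt\rho)\big).$$
Only an $O(1/d)$ fraction of the sets $J\ni j$ meet $S\setminus\{j\}$, and each contributes $O(\rho)$. For the others, $\mathbb E_\gamma[q\pi_J^2]=\mathbb E_\gamma[qw_j^2]$. By (2),
$$\operatorname{tr}(B_j\bar\Delta)=\kappa\rho\,\mathbf 1\{j\in S\}+o(\rho).$$

**Randomness of the teacher.** The variables $\xi(w_i)^\top B_j\xi(w_i)$ are nonnegative, have mean at most $2$, and are bounded by $\tilde O(n/D)=\tilde O(\Lambda^Cd)$. By Fact B.4 in dimension one, w.o.p.,
$$\big|\operatorname{tr}B_j(\Delta-\bar\Delta)\big|=\tilde O\big(\sqrt{\Lambda^Cd/m}\big)=o(\rho).$$
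The last step uses $d/\rho^2\le m\Lambda^{-2C}$.

**Randomness of the projection.** By Lemma D.1, w.o.p. $I+\Delta\preceq2I$. Given the weights, $\Gamma_j-\operatorname{tr}(B_j\Delta)$ is then a centered Gaussian quadratic form with at most $rD$ nonzero eigenvalues, each at most $2/(rD)$. Since $rD=\Omega(\Lambda^C\rho^{-2})$, Fact B.5 bounds it by $o(\rho)$.

A union bound over $j$ completes the proof. ∎

### D.3 Lower bound on the bandwidth

*Proof of Item 3 of Theorem 4.2.* Let $N=nr$. It suffices to compare the law of $(y_1,\dots,y_r)$ with $Q=N(0,I_n)^{\otimes r}$, uniformly over the lists $X$ fixed in Section D.1.

Let $\mathcal E$ be the event in Lemma D.1. There is a deterministic $\delta=\tilde O(\rho+\sqrt{n/m})\le1/2$ such that $\|\bar\Delta\|_{\rm op}\le\delta$ and, on $\mathcal E$,
$$\|\Delta\|_{\rm op}\le\delta,\qquad \|\Delta\|_F^2=\tilde O(\rho^2n/d+n^2/m).$$
Let $L=\mathbb E[\mathbf 1_{\mathcal E}L_\Delta]$, where the expectation is over the teacher. Then $\mathbb E_QL=1-o(1)$, and the total variation distance is at most $\Pr[\mathcal E^c]+\mathbb E_Q|L-1|$. It therefore suffices to show $\mathbb E_QL^2\le1+o(1)$.

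Let $\Delta'$ and $\mathcal E'$ come from an independent teacher with the same $S$. By Fact B.6,
$$\mathbb E_QL^2=\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\det(I-\Delta\Delta')^{-r/2}\big].$$

**Higher-order terms.** On $\mathcal E\cap\mathcal E'$ and for $j\ge2$, we have $|\operatorname{tr}(\Delta\Delta')^j|\le\|\Delta\Delta'\|_F^2\,\delta^{2(j-2)}$. Also $\|\Delta\Delta'\|_F\le\delta\|\Delta\|_F$. Expanding the logarithm gives
$$-\frac r2\log\det(I-\Delta\Delta')\le\frac r2\operatorname{tr}(\Delta\Delta')+\tilde O\Big(\frac{N\rho^2}d+\frac{\delta^2N^2}m\Big).$$

**The first-order term.** Let $M$ be any fixed symmetric matrix with $\|M\|_{\rm op}\le\delta$. Up to an additive constant, $\frac r2\operatorname{tr}(\Delta M)$ is the sum of the independent variables $\frac r{2m}\xi(w_i)^\top M\xi(w_i)$. Each is $\tilde O(\delta N/m)$. Hoeffding's lemma gives
$$\mathbb E\exp\Big(\frac r2\operatorname{tr}(\Delta M)\Big)\le\exp\Big(\frac r2\operatorname{tr}(\bar\Delta M)+\tilde O(\delta^2N^2/m)\Big).$$
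Drop $\mathbf 1_{\mathcal E}$ and apply this to the first teacher with $M=\Delta'$. Then drop $\mathbf 1_{\mathcal E'}$ and apply it to the second teacher with $M=\bar\Delta$. The remaining exponent is $\frac r2\|\bar\Delta\|_F^2=\tilde O(N\rho^2/d)$.

**Conclusion.** Substituting the value of $\delta$,
$$\log\mathbb E_QL^2\le\tilde O\Big(\frac N{N^*}+\frac{\rho^2N^2}m+\frac{N^3}{m^2}\Big).$$
Since $m\ge d^k\ge d^3$, we have $N\le m^{2/3}\le m/d$. The middle term is therefore at most the first. The first and last terms are at most $\Lambda^{-C}$ by assumption, so the bound is $o(1)$. ∎

### D.4 Extraction with the initial checkpoint

*Proof of Theorem 4.3.* By Lemma C.2, we may assume that the neurons are ideal and regular. For neuron $i$, put
$$v_i=\frac{w_i^T-w_i^0}s,\qquad e_i(x)=\frac{\sqrt d}s\big(h_{w_i^T}(x)-h_{w_i^0}(x)\big).$$
By (1), we have $v_{ij}=a_i\partial_j\pi(w_i^0)+o(1)$ for $j\in S$, and the remaining coordinates of $v_i$ have Euclidean norm $\tilde O(d^{-1/2})$. Hence $\|v_i\|_1=\tilde O(1)$, and so $|e_i(x)|=\tilde O(1)$ for every $x$.

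Write $u=u_{w_i^0}(x)$ for uniform $x$. By Berry–Esseen, $u$ is within Kolmogorov distance $\tilde O(d^{-1/2})$ of $N(b,1)$, even after conditioning on any two coordinates of $x$. Consequently,
$$\mathbb E_x\big[x_jx_l\mathbf 1\{u>0\}\big]=\beta_1\mathbf 1\{j=l\}+\tilde O(d^{-1/2}).$$
Moreover, $e_i(x)=(v_i\cdot x)\mathbf 1\{u>0\}$ unless $|u|\le|s|\,\|v_i\|_1/\sqrt d$, an event of probability $\tilde O(d^{-1/2})$. Thus
$$\mathbb E_x[x_je_i(x)]=\beta_1v_{ij}+\tilde O(d^{-1/2}).$$
By Hoeffding's inequality, w.o.p. all the empirical averages $\hat e_{ij}=\frac1n\sum_{x\in X}x_je_i(x)$ are within $\Lambda^{-2}$ of these means.

Up to a common factor, the statistic in the theorem is $|\sum_iA_{1i}\hat e_{ij}|$. Given the teacher and $X$, the sum is a centered Gaussian with variance $\frac1m\sum_i\hat e_{ij}^2$.

For $j\in S$, this variance tends to $\beta_1^2$ in probability, because $\mathbb E_\gamma(\partial_j\pi)^2=1$. So with probability $1-o(1)$, all $k$ in-support statistics exceed $\Lambda^{-1}$. For $j\notin S$, the variance is $O(\Lambda^{-4})$. So with probability $1-o(1)$, all out-of-support statistics are $O(\Lambda^{-3/2})$. The two groups are separated, which proves the theorem. ∎
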